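# The Value of Large Border Defense Games Without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar border defense game between $N$ pursuers and $M$ slower evaders is studied. The players have simple motion, each pursuer captures at most one evader, and the payoff is the total distance of the captures from the border. Garcia, Casbeer, Von Moll, and Pachter solved this game for pursuers that commit to an initial assignment, and left its Value without commitment open. We determine that Value up to an error sublinear in $M$. If all players start in a square of side $D$ resting on the border, the error is $O(DM^{4/5})$, and it is $O(DM^{3/4})$ for a bounded number of distinct speeds. The constants depend on the speed ratios but not on $N$. The formula decomposes the game into single-player problems, coupled by a price for captures that depends on a random signal. As a consequence, evaders that never observe the pursuers lose only the same sublinear amount. Neither the error term nor the signal can be removed. For fast pursuers, a second-order cone program approximates the formula with an error of fifth order in the speed ratio. For equally large homogeneous teams meeting head-on at long range, the leading gain from reassignment is obtained in closed form for every $N$.

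## I. Introduction

Conflicts between teams of pursuers and evaders are naturally posed as differential games [1]. With $N$ pursuers and $M$ evaders in the plane, the Hamilton–Jacobi–Isaacs equation has $2(N+M)$ state variables, so such games are usually decomposed into smaller ones.

Reference [3] combines one-on-one outcomes through a maximum matching. The paper [4] adds coalitions of pursuers and recomputes the matching during play. Assignments weighted by pairwise values are used in [5], [6]. These methods give guarantees for the pursuers. Bounds from the other side follow by making the evaders announce their paths [7]. In general the two kinds of bounds do not meet.

This paper concerns the Border Defense Differential Game (BDDG) of Garcia, Casbeer, Von Moll, and Pachter [2]. They showed that, when the pursuers commit to an initial assignment, the Value is that of an assignment problem. For the game without commitment they noted that this is only a lower bound and that the Value had not been found. They also asked when switching assignments is beneficial.

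We show that the game without commitment has a decomposition whose loss per evader vanishes as the teams grow in a bounded region. A price is placed on a capture at each time and place, and every player solves its own control problem against this price. The best price, which must be allowed to be random, gives the Value up to a sublinear error (Theorem 1). This accounts for all switching and all cooperative pursuit. We then obtain explicit approximations for fast pursuers (Theorem 2) and for long-range head-on engagements (Theorem 3). In the latter case, switching helps at leading order exactly when the aimpoints of [2] are out of order. An exact formula for a fixed finite number of players is not claimed.

The papers [8] and [9] are the closest to this one. In [8], defenders confined to a perimeter use dynamic assignments, which are proved optimal for a class of initial states. In [9], large zero-sum team games with finitely many states and discrete time are approximated by a dynamic program over pairs of distributions; see [10] for mean field type differential games. Here the limiting game is itself reduced to single-player problems, and one team is shown not to need feedback.

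Several ideas are borrowed. Prices for static assignments are classical [11], as are martingale multipliers in stochastic programming [12]. The comparison of adaptive and oblivious opponents comes from online algorithms [13]. We also use parallel navigation [14] and rounding by network flows [15].

Section II states the game, and Section III proves the decomposition. Section IV gives the explicit solutions. Examples, extensions, and conclusions follow in Sections V–VII. Two lemmas are proved in the Appendix.

## II. The Game

The paths $P_i(t)$ and $E_j(t)$ in $\mathbb R^2$ may be any paths with speeds at most $v_{P_i}$ and $v_{E_j}$. The speed ratios $\alpha_{ij}=v_{E_j}/v_{P_i}$ satisfy
$$0<\alpha_0\le\alpha_{ij}\le\alpha<1 .$$
The border is the $x$-axis. We write $e=(0,1)$, call $y(z)=e\cdot z$ the height of $z$, and put $y^+=\max(y,0)$. The initial state is $\mathbf x$.

A pursuer located at the same point as an evader may capture it, and both then leave the game. The payoff $J$ is the sum of $y^+$ over the capture points. This extends the payoff of [2] to plays in which some evaders are not stopped. An evader that reaches the border contributes zero by staying there, so paths may be taken in the whole plane and for all $t\ge0$.

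A *strategy* of the pursuers assigns their paths and captures to the evaders' paths without anticipation. That is, if two choices of evader paths agree on $[0,t]$, so do the responses. The Value is
$$V(\mathbf x)=\sup_{\text{strategies}}\ \inf_{\text{evader paths}}J .$$

The lowest point of the Apollonius circle of a pair has height
$$\underline y_{ij}(P,E)=\frac{y(E)-\alpha_{ij}^2y(P)-\alpha_{ij}|E-P|}{1-\alpha_{ij}^2}\ \ge\ y(E)-\lambda|E-P|,\qquad \lambda=\frac{\alpha}{1-\alpha}. \tag{1}$$
Without arguments, $\underline y_{ij}$ is evaluated at the initial state. If $N=M$ and all $\underline y_{ij}>0$, the Value with commitment [2] is $U=\max_\sigma\sum_j\underline y_{\sigma(j)j}$, where $\sigma$ ranges over permutations.

In *parallel navigation*, $P_i$ uses $\dot P_i=\dot E_j+\rho u$. Here $u$ is the unit vector from $P_i$ to $E_j$, and $\rho>0$ is determined by $|\dot P_i|=v_{P_i}$. The following fact is classical [14].

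**Lemma 1.** *Parallel navigation captures in finite time, and $\underline y_{ij}(P_i,E_j)$ is nondecreasing along the way. In particular, the capture height is at least its starting value.*

*Proof.* Put $a=\alpha_{ij}$ and $v=\dot E_j$. The line of sight keeps its direction and shrinks at rate $\rho\ge v_{P_i}-v_{E_j}$. Moreover,
$$|(1-a^2)v-a^2\rho u|^2-a^2\rho^2=(1-a^2)\big(|v|^2-a^2|v+\rho u|^2\big)\le0 .$$
Hence
$$(1-a^2)\tfrac{d}{dt}\underline y_{ij}=e\cdot\big((1-a^2)v-a^2\rho u\big)+a\rho\ge0. \tag{2}$$
At capture, $\underline y_{ij}$ equals the height. $\square$

The next lemma shows that evaders gain nothing by loitering. Call a velocity of $E_j$ *steep* if it equals $v_{E_j}(s,-\sqrt{1-s^2})$ with $|s|\le\alpha$. For any admissible velocity $v$, let $v'$ be the steep velocity whose $s$ is the point of $[-\alpha,\alpha]$ nearest to $v_x/v_{E_j}$. The *shadow* $E_j'$ starts at $E_j(0)$ and has velocity $v'$ whenever $E_j$ has velocity $v$.

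**Lemma 2.** *The vectors $v-v'$ and $E_j(t)-E_j'(t)$ lie in the cone $\{z:y(z)\ge\alpha|z|\}$. Consequently $\underline y_{ij}(P,E_j(t))\ge\underline y_{ij}(P,E_j'(t))$ for all $P$, $i$, and $t$.*

*Proof.* Normalize $v_{E_j}=1$ and put $z=v-v'$. If $|v_x|\le\alpha$, then $z$ is a nonnegative multiple of $e$. If $v_x>\alpha$, then $z_x>0$ and $z\cdot v'\le0$. Thus $\sqrt{1-\alpha^2}\,z_y\ge\alpha z_x$, which gives $z_y\ge\alpha|z|$. The case $v_x<-\alpha$ is symmetric. The cone is closed and convex, so it contains the integral $E_j-E_j'$. The last claim follows from (1) and the triangle inequality. $\square$

We use three standard results: linear programming duality, the integrality of flow polytopes with integer bounds, and the minimax theorem for functions affine in each of two variables ranging over finite-dimensional compact convex sets.

## III. Large-Scale Differential Game

A *signal* is a finite probability space with a right-continuous filtration $(\mathcal F_t)$. It describes random draws that are revealed over time and do not depend on the play. A *blind plan* is a signal together with adapted evader paths. Blind evaders can guarantee
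$$V_b(\mathbf x)=\inf_{\text{blind plans}}\ \sup_{\text{strategies}}\mathbb E J\ \ge\ V(\mathbf x).$$

A *price* is a bounded adapted field $p(t,z)\ge0$, Borel in $(t,z)$. For a given price, define the single-player quantities
$$\Pi_i=\sup_{P_i,\,S}\mathbb E\,p(S,P_i(S)),\qquad \Gamma_j(E_j)=\sup_S\mathbb E\big[y^+(E_j(S))-p(S,E_j(S))\big].$$
The paths are adapted and start at the given positions. The variable $S$ is a stopping time, and both integrands are zero when $S=\infty$. Thus a pursuer collects the price where it stops, and an evader pays its height less the price at the least favorable time. Put
$$W(\mathbf x)=\inf_{\text{signal},\ p}\Big[\sum_{i=1}^N\Pi_i+\sum_{j=1}^M\inf_{E_j}\Gamma_j(E_j)\Big]. \tag{3}$$
Let $\mathbf x^{(m)}$ be the state in which every player of $\mathbf x$ is replaced by $m$ copies.

**Theorem 1.** *Consider the BDDG without commitment, with arbitrary $N$ and $M$. Suppose that all players start in $[0,D]^2$ and that at most $q$ distinct speeds occur. Then*
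$$W-CD\min\{q^{1/4}M^{3/4},\,M^{4/5}\}\ \le\ V\ \le\ V_b\ \le\ W, \tag{4}$$
*where $C$ depends only on $\alpha_0$ and $\alpha$. In particular, $W(\mathbf x)=\lim_{m\to\infty}V(\mathbf x^{(m)})/m$.*

*Proof.* Step 1 proves $V_b\le W$. Step 2 defines a number $F_0$ by a backward recursion on a lattice. Steps 3 and 4 show that the pursuers nearly attain $F_0$, and Step 5 builds a price that nearly attains it.

*Step 1: $V_b\le W$.* Fix a signal, a price, adapted evader paths, and a strategy. By nonanticipation, the pursuers' paths are adapted and all capture times are stopping times. Write the payoff of each capture as $p+(y^+-p)$. Charge the first part to the pursuer and the second to the evader. Each player is charged at most once, so $\mathbb EJ\le\sum_i\Pi_i+\sum_j\Gamma_j(E_j)$.

*Step 2: The recursion.* Scale space and time so that $D=1$ and the fastest pursuer has speed 1. Every evader then has speed at least $\alpha_0$. Fix an integer $n\ge1$ and put
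$$T=\Big\lceil \frac1{\alpha_0\sqrt{1-\alpha^2}}\Big\rceil,\quad R=T+1,\quad \tau=\frac1n,\quad h=\tau^2,\quad K=nT .$$
At time $T$ every shadow has height at most zero. Until then all players and shadows stay in $[-R,R]^2$. Let $Z=h\mathbb Z^2\cap[-R,R]^2$, and let $[z]$ be a point of $Z$ nearest to $z$.

The *class* of a player of speed $v$ is the number $h\lceil v\tau/h\rceil+2h$. There are $q'\le\min(q,n)$ classes. A *site* consists of a class and a point of $Z$. A *move* keeps the class and displaces the point, within $Z$, by at most that number. Two facts will be used.

- For any real path, the points $[z(k\tau)]$, $0\le k\le K$, form a sequence of moves.
- A real player can follow any $K$ moves from its rounded starting point with error at most $h+3hK\le C\tau$. It copies each displacement in time $\tau$, shortened to length $v\tau$ if necessary.

For sites $a,b$ put $r(a,b)=y(b)-\lambda|a-b|$, and let $\Lambda=\lambda+1$. Call a function on sites *regular* if it takes values in $[0,R]$ and is $\Lambda$-Lipschitz within each class.

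Let $f^\uparrow(a)$ and $f^\downarrow(a)$ be the maximum and minimum of $f$ over the sites reachable from $a$ in one move. Both operations preserve regularity. Indeed, suppose $a\to a'$ is a move and $b$ has the same class. The coordinatewise projection of $a'+b-a$ onto the square is reachable from $b$ and lies within $|a-b|$ of $a'$.

Start from $\mathcal K_K=\{(0,y^+)\}$. For $k=K,\dots,1$, let $\mathcal C_k$ be the set of pairs $(\Phi,\Psi)$ of regular functions such that

1. $(\Phi,\Psi)$ is pointwise at least some convex combination of members of $\mathcal K_k$;
2. $\Phi(a)+\Psi(b)\ge r(a,b)$ for all sites $a,b$.

Then set $\mathcal K_{k-1}=\{(\Phi^\uparrow,\Psi^\downarrow):(\Phi,\Psi)\in\mathcal C_k\}$. All these sets are nonempty and compact, and $\mathcal C_k$ is convex.

For nonnegative vectors $\mu,\nu$ indexed by sites, define
$$F_k(\mu,\nu)=\min_{(\varphi,\psi)\in\mathcal K_k}(\varphi\cdot\mu+\psi\cdot\nu),\qquad G_k(\mu,\nu)=\min_{(\Phi,\Psi)\in\mathcal C_k}(\Phi\cdot\mu+\Psi\cdot\nu).$$
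Without arguments, $F_0$ is evaluated at the vectors counting the pursuers and evaders at their rounded initial positions.

*Step 3: One stage on the lattice.* For a nonnegative matrix $c$ indexed by pairs of sites, let $c_P$ and $c_E$ be its vectors of row and column sums. The following lemma is proved in the Appendix.

**Lemma 3.** *There is a $\delta\le Cq'n^2$ with the following property. For every such $c$ there is an integer matrix $\tilde c$ whose entries, row sums, and column sums are those of $c$ rounded up or down, such that $\sum\tilde c\,r\ge\sum c\,r$ and*
$$|f\cdot(\tilde c_P-c_P)|\le\delta,\qquad |f\cdot(\tilde c_E-c_E)|\le\delta\qquad\text{for all regular } f .$$

Let $\mu,\nu$ be the integer counts after stage $k-1$, and suppose the evaders move to counts $\nu'$. Allow each pursuer, for the moment, to split among its moves. The resulting vectors $\mu'$ form a polytope, so the minimax theorem gives
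$$\max_{\mu'}G_k(\mu',\nu')=\min_{\mathcal C_k}(\Phi^\uparrow\cdot\mu+\Psi\cdot\nu')\ge\min_{\mathcal C_k}(\Phi^\uparrow\cdot\mu+\Psi^\downarrow\cdot\nu)=F_{k-1}(\mu,\nu).$$
Apply Lemma 3 to an optimal matrix of moves. Its zero entries and its integer row sums are unchanged. We obtain moves of whole pursuers, to counts $\tilde\mu$, with
$$G_k(\tilde\mu,\nu')\ge F_{k-1}(\mu,\nu)-\delta. \tag{5}$$

Next, some pursuers are paired with evaders and the pairs are removed. We claim that
$$\max_c\Big[\sum c\,r+F_k(\tilde\mu-c_P,\nu'-c_E)\Big]\ge G_k(\tilde\mu,\nu'), \tag{6}$$
where $c\ge0$, $c_P\le\tilde\mu$, and $c_E\le\nu'$.

By the minimax theorem and linear programming duality, the left side equals $(\varphi+f)\cdot\tilde\mu+(\psi+g)\cdot\nu'$. Here $(\varphi,\psi)$ is some point of the convex hull of $\mathcal K_k$, and $f,g\ge0$ satisfy
$$(\varphi+f)(a)+(\psi+g)(b)\ge r(a,b)\quad\text{for all }a,b.$$
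Define
$$\Phi(a)=\max\Big\{\varphi(a),\ \max_b\,[r(a,b)-(\psi+g)(b)]\Big\},\qquad \Psi(b)=\max\Big\{\psi(b),\ \max_a\,[r(a,b)-\Phi(a)]\Big\}.$$
These functions are regular, because $r\le R$ and $r$ is $\Lambda$-Lipschitz in each argument. Hence $(\Phi,\Psi)\in\mathcal C_k$. Since $\Phi\le\varphi+f$ and $\Psi\le\psi+g$, (6) follows.

Rounding an optimal $c$ by Lemma 3 gives a feasible integer pairing and loses at most $2\delta$ in (6). Together with (5), each stage loses at most $3\delta$. Whatever moves the evaders make, the pursuers can therefore ensure
$$\sum_{\text{pairs formed}}r(a,b)+\sum_{\text{evaders unpaired after stage }K}y^+(b)\ \ge\ F_0-3K\delta. \tag{7}$$

*Step 4: The pursuers' strategy.* The pursuers run Step 3 against the rounded shadows $[E_j'(k\tau)]$, computing stage $k$ at time $k\tau$. Each unpaired pursuer follows its lattice moves one stage late. At time $k\tau$ it is thus within $C\tau$ of its stage-$k$ site.

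A pursuer paired at stage $k$ switches to parallel navigation against the actual evader. By Lemmas 1 and 2 and by (1), this capture pays at least $r(a,b)-C\tau$. The second sum in (7) is at most $Mh$, since the shadows have reached the border. There are at most $M$ pairs, so
$$V\ge F_0-C(q'n^3+M/n). \tag{8}$$

*Step 5: The signal and the price.* Let $(\varphi_0,\psi_0)\in\mathcal K_0$ attain $F_0$. Given $(\varphi_{k-1},\psi_{k-1})\in\mathcal K_{k-1}$, choose $(\Phi_k,\Psi_k)\in\mathcal C_k$ with $\Phi_k^\uparrow=\varphi_{k-1}$ and $\Psi_k^\downarrow=\psi_{k-1}$. At time $k\tau$, draw $(\varphi_k,\psi_k)\in\mathcal K_k$ with the weights of the finite convex combination in condition 1. These draws form a signal, and
$$\mathbb E[\varphi_k\mid\mathcal F_{(k-1)\tau}]\le\Phi_k,\qquad \mathbb E[\psi_k\mid\mathcal F_{(k-1)\tau}]\le\Psi_k. \tag{9}$$
Set $p=0$ for $t\ge T$. For $(k-1)\tau\le t<k\tau$ set
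$$p(t,z)=\Big(\min_a\big[\Phi_k(a)+\lambda|a-z|\big]-2\lambda\tau\Big)^+ .$$

Consider any adapted pursuer path, with sites $a_k=[P_i(k\tau)]$. By continuity of the path, $a_k$ is $\mathcal F_{(k-1)\tau}$-measurable. For $(k-1)\tau\le t<k\tau$ we have $|a_k-P_i(t)|\le2\tau$, and so
$$p(t,P_i(t))\le\Phi_k(a_k)\le\varphi_{k-1}(a_{k-1}).$$
By (9), $\varphi_k(a_k)$ is a nonnegative supermartingale. Optional stopping at the index $\min(\lfloor S/\tau\rfloor,K)$ gives $\Pi_i\le\varphi_0(a_0)$.

Let an evader choose, at time $(k-1)\tau$, a move $b_{k-1}\to b_k$ with $\Psi_k(b_k)=\psi_{k-1}(b_{k-1})$. It follows these moves until time $T$ and then descends. By (9), $\psi_k(b_k)$ is a nonnegative supermartingale. For $(k-1)\tau\le t<k\tau$ its position $z$ is within $C\tau$ of $b_k$, so condition 2 gives
$$y(z)-p(t,z)\le\max_a\,[r(a,b_k)-\Phi_k(a)]+C\tau\le\psi_{k-1}(b_{k-1})+C\tau .$$
The final bound also holds for $y^+-p$, since $p\ge0$ and $\psi_{k-1}\ge0$. For $t\ge T$ we have $y^+(z)\le\psi_K(b_K)+C\tau$. Optional stopping gives $\Gamma_j\le\psi_0(b_0)+C\tau$. Therefore
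$$W\le F_0+CM/n. \tag{10}$$

By (8) and (10), $W-V\le C(\min(q,n)\,n^3+M/n)$. Take $n=\lceil M^{1/5}\rceil$ or, when $q\le M$, $n=\lceil(M/q)^{1/4}\rceil$. This proves (4). The limit follows because $W(\mathbf x^{(m)})=mW(\mathbf x)$ by (3). $\square$

**Remark 1.** The strategy of Step 4 and the plan of Step 5 form a saddle point up to the error in (4). The pursuers use feedback and no randomness. The evaders know the initial state and share random draws, but they observe neither the pursuers nor the captures of their teammates.

The proof also gives a representation whose size does not depend on the number of players.

**Corollary 1.** *Fix $\alpha_0$, $\alpha$, and $n$, and use the normalization of Step 2. There is a list of at most $\exp(Cn^6)$ pairs $(\varphi,\psi)$ of functions of one player's position and speed such that, for all $N$, $M$, and $\mathbf x$,*
$$\Big|V-\min_{(\varphi,\psi)}\Big[\sum_i\varphi(P_i,v_{P_i})+\sum_j\psi(E_j,v_{E_j})\Big]\Big|\le C\Big(\frac{N+M}{n}+n^4\Big).$$

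*Proof.* Build $\mathcal K_0$ with all $n$ possible classes, so that there are at most $Cn^5$ sites. Round the values of its members to multiples of $1/n$. Then use (8), (10), and $V\le W$. $\square$

## IV. Explicit Solutions

The list in Corollary 1 is too long for practical use. We now treat two cases in which the gain from reassignment can be computed efficiently.

### A. Case: fast pursuers

Let $d_{ij}$ be the initial distance and $u_{ij}$ the unit vector from $P_i$ to $E_j$ (arbitrary if $d_{ij}=0$). Put
$$g_{ij}=\frac{e-\alpha_{ij}u_{ij}}{1-\alpha_{ij}^2},\qquad T_{ij}=\frac{d_{ij}|g_{ij}|}{v_{P_i}} .$$
These are the evader's co-state and the capture time in the one-on-one game.

Let $\mathcal D$ be the set of nonnegative $N\times M$ matrices with row and column sums at most 1. It is the convex hull of the partial matchings. Define $Q=\max_{\pi\in\mathcal D}Q(\pi)$, where
$$Q(\pi)=\sum_{i,j}\pi_{ij}\underline y_{ij}+\sum_jv_{E_j}\int_0^\infty\Big(\sum_{i:\,T_{ij}>t}\pi_{ij}|g_{ij}|-\Big|\sum_{i:\,T_{ij}>t}\pi_{ij}g_{ij}\Big|\Big)dt. \tag{11}$$
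The first sum is the objective of the assignment problem. The second is nonnegative and concave in $\pi$, and it rewards threatening an evader from several directions. Each integral is a sum of at most $N$ terms, so $Q$ is the value of a second-order cone program of polynomial size. It is a weak transport problem in the sense of [16].

**Theorem 2.** *Let $N$ and $M$ be arbitrary, let $\alpha\le1/2$, and let all players start in $[0,D]^2$. Then, with an absolute constant $C$,*
$$Q-C\alpha^5DM\le V_b\le W\le Q+C\alpha^5DM .$$
*Hence $V$ equals $Q$ up to $C\alpha^5DM$ and the sublinear error in (4).*

*Proof.* For a velocity history $v$ of $E_j$, put
$$c_{ij}(v)=\underline y_{ij}+\int_0^{T_{ij}}\big(g_{ij}\cdot v(t)+v_{E_j}|g_{ij}|\big)\,dt .$$
Minimizing at each time shows that
$$Q(\pi)=\min_{v_1,\dots,v_M}\sum_{i,j}\pi_{ij}c_{ij}(v_j). \tag{12}$$
The minimum is attained by velocities that are constant between consecutive times $T_{ij}$. The following lemma is proved in the Appendix.

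**Lemma 4.** *Let $\alpha\le1/2$ and let $E_j$ use steep velocities $v$. Every capture of $E_j$ by $P_i$ has height at most $c_{ij}(v)+C\alpha^5d_{ij}$. Parallel navigation captures at height at least $c_{ij}(v)-C\alpha^5d_{ij}$.*

For the lower bound, fix a blind plan and $\pi\in\mathcal D$. The pursuers draw a partial matching with mean $\pi$. Each matched pursuer uses parallel navigation until it meets the shadow of its evader, and then uses it against the evader itself. By Lemmas 1 and 2, the capture is no lower than the meeting with the shadow. Lemma 4 and (12) bound the expected payoff from below, and some fixed matching does at least as well. Hence
$$V_b\ge Q(\pi)-C\alpha^5\sum_{i,j}\pi_{ij}d_{ij}. \tag{13}$$

For the upper bound, the sum in (12) is affine in $\pi$ and in the velocities. The minimax theorem gives piecewise constant $v_1,\dots,v_M$ with $\sum\pi_{ij}c_{ij}(v_j)\le Q$ for all $\pi\in\mathcal D$. Lemma 2 gives $g_{ij}\cdot(v-v')\ge0$, so these velocities may be taken steep.

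Let all $m$ copies of $E_j$ in $\mathbf x^{(m)}$ use $v_j$. The numbers of captures above the border, divided by $m$, form a matrix in $\mathcal D$. Lemma 4 gives $V(\mathbf x^{(m)})\le m(Q+C\alpha^5DM)$. Now let $m\to\infty$ and use Theorem 1. $\square$

### B. Case: long range

Let $N=M$, let all pursuers have speed 1, and let all evaders have speed $\alpha\in(0,1)$. Number each team from left to right. When $P_k$ is assigned to $E_k$, the aimpoint of [2] has abscissa
$$x_k^*=\frac{x_{E_k}-\alpha^2x_{P_k}}{1-\alpha^2}.$$
Define
$$\Delta^2=\min_{z_1\le\dots\le z_N}\sum_k(z_k-x_k^*)^2. \tag{14}$$
The minimizer is the isotonic regression of the aimpoints, obtained by repeatedly averaging adjacent blocks that are out of order [17]. The same projection appears in the extrapolation of one-dimensional optimal transport [18].

**Theorem 3.** *Suppose that all initial abscissas lie in an interval of length $D$, that $y_{P_i}\ge0$, and that $L\le y_{E_j}-y_{P_i}\le L+D$ for all $i,j$. There are $c,C>0$, depending only on $\alpha$, such that for every $N$ and all $D\le cL$,*
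$$\Big|V-U-\frac{1-\alpha^2}{2\alpha L}\,\Delta^2\Big|\le\frac{CND^3}{L^2}.$$

*Proof.* Put
$$\theta=\frac DL,\qquad T=\frac L{1+\alpha},\qquad A=\frac{1-\alpha^2}{2\alpha},\qquad \ell_{ij}=\frac{y_{E_j}+\alpha y_{P_i}}{1+\alpha}.$$
The sum $\ell=\sum_j\ell_{\sigma(j)j}$ does not depend on $\sigma$. Expanding (1) gives
$$\underline y_{ij}=\ell_{ij}-\frac{\alpha(x_{E_j}-x_{P_i})^2}{2L(1-\alpha^2)}+O(L\theta^3),$$
which is positive for small $c$. By the rearrangement inequality,
$$U=\ell(0)-\frac{\alpha}{2L(1-\alpha^2)}\sum_k(x_{E_k}-x_{P_k})^2+O(NL\theta^3). \tag{15}$$

*Evaders' guarantee.* Let $z$ attain (14). Each $z_j$ lies between the extreme aimpoints, so it is within $O(D)$ of every initial abscissa. Let $E_j$ descend in a straight line at full speed, with horizontal velocity $b=(z_j-x_{E_j})/T$.

The first time $S$ at which $P_i$ can meet $E_j$ is $O(L)$ and satisfies $S=|L-\alpha S|+O(D)$. Hence $S=T+O(D)$. To arrive then, $P_i$ flies straight with horizontal velocity $a=(z_j-x_{P_i})/T+O(\theta^2)$. At the meeting, $\ell_{ij}$ equals the height, which is therefore
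$$\ell_{ij}(0)+\frac{S\big(\alpha\sqrt{1-a^2}-\sqrt{\alpha^2-b^2}\big)}{1+\alpha}=\ell_{ij}(0)+\frac{(z_j-x_{E_j})^2/\alpha-\alpha(z_j-x_{P_i})^2}{2L}+O(L\theta^3).$$
These heights are positive, and later captures are lower. So it suffices to maximize their sum over permutations. Since $z$ is ordered, the identity maximizes the main term. Finally,
$$\frac{(z_k-x_{E_k})^2}{\alpha}-\alpha(z_k-x_{P_k})^2=2A(z_k-x_k^*)^2-\frac{\alpha(x_{E_k}-x_{P_k})^2}{1-\alpha^2}.$$
With (15), this gives $V\le U+A\Delta^2/L+O(NL\theta^3)$.

*Pursuers' guarantee.* Let $\xi_1(t)\le\dots\le\xi_N(t)$ be the sorted abscissas of the evaders. Put $b_k=\dot\xi_k$ and $m_k=(x_{E_k}(0)-x_{P_k}(0))/T=O(\theta)$. Until time $T$, pursuer $P_k$ uses horizontal velocity $b_k+m_k$ and spends the rest of its speed moving upward. For small $c$ we have $|b_k+m_k|\le(1+\alpha)/2$, so this is admissible.

At time $T$, $P_k$ has abscissa $\xi_k(T)$. It is not above any evader, since vertical gaps close at rate at most $1+\alpha$. It now commits to the evader of rank $k$, for which $\underline y_{ij}=\ell_{ij}$. By Lemma 1, the payoff is at least $\ell(T)$.

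Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So, for almost all $t$, the $b_k$ are a permutation of the evaders' horizontal velocities. Thus
$$(1+\alpha)\dot\ell\ge\sum_kf(b_k,m_k),\qquad f(b,m)=\alpha\sqrt{1-(b+m)^2}-\sqrt{\alpha^2-b^2}.$$
We have
$$f(b,0)=\frac{(1-\alpha^2)b^2}{\alpha\sqrt{1-b^2}+\sqrt{\alpha^2-b^2}}\ge Ab^2$$
and
$$f(b,m)-f(b,0)=-\alpha bm-\tfrac12\alpha m^2+O\big(|m|(b^2+m^2)\big).$$
Completing the square, with $b_k^*=\alpha^2m_k/(1-\alpha^2)$, gives
$$f(b_k,m_k)\ge(A-C\theta)(b_k-b_k^*)^2-\frac{\alpha m_k^2}{2(1-\alpha^2)}-C\theta^3,$$
and $A-C\theta>0$ for small $c$.

Now $\int_0^T(b_k-b_k^*)\,dt=\xi_k(T)-x_k^*$, and $\xi(T)$ is ordered. The Cauchy–Schwarz inequality gives $\sum_k\int_0^T(b_k-b_k^*)^2dt\ge\Delta^2/T$. Since $\Delta^2=O(ND^2)$, integration and (15) yield $\ell(T)\ge U+A\Delta^2/L-O(NL\theta^3)$. $\square$

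**Remark 2.** The leading gain is positive exactly when $x_{E_{k+1}}-x_{E_k}<\alpha^2(x_{P_{k+1}}-x_{P_k})$ for some $k$. The pursuers obtain it by exchanging targets whenever two evaders cross. The evaders respond by flying in groups toward common aimpoints.

## V. Examples

*Example 1: Switching helps in the example of [2].* There $P_1=(-1.5,4.2)$, $P_2=(9.3,4.5)$, $E_1=(4.1,11)$, and $E_2=(5.5,12.2)$, with speeds $1$, $1.04$, $0.81$, and $0.77$. The Value with commitment is $U=\underline y_{11}+\underline y_{22}\approx10.70$. At $t=2$ along the committed optimal play, the four positions are approximately
$$(0.496,4.080),\quad(7.339,5.193),\quad(5.410,10.047),\quad(4.425,11.097),$$
and $\underline y_{12}+\underline y_{21}\approx13.30$.

Let the pursuers use parallel navigation on the first assignment until $t=2$ and then commit to the better one. The rate (2) is continuous in the evader's velocity and vanishes only at its committed optimal velocity. So either the first assignment gains a fixed amount, or the state at $t=2$ is close to the one above. Hence $V>U$.

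*Example 2: Commitment can cost a fixed amount per evader.* Put all evaders at $(0,L)$ and spread $N\ge2$ pursuers evenly over the border segment $[-D/2,D/2]$. The aimpoints are in reverse order, and their isotonic regression is zero. Theorem 3 gives
$$V-U=\frac{\alpha^3}{2L(1-\alpha^2)}\sum_kx_{P_k}^2+O(ND^3/L^2).$$
For a fixed small $D/L$, this grows linearly in $N$.

*Example 3: The error in (4) can be of order at least $D\sqrt M$.* Use speeds 1 and a small fixed $\alpha$. For integers $1\le a,b\le m$, take the unit square with lower left corner $(20a,20b)$. Put pursuers on two opposite corners and evaders on the other two. Then $M=2m^2$ and $D=20m+1$. Both assignments within a square have the same value $U_s=\sum y_E-2\alpha/(1-\alpha^2)$.

Take $\pi_{ij}=1/2$ within each square. The two vectors $g_{ij}$ of an evader make the angle $\arctan\alpha$, and $|g_{ij}|=T_{ij}=1+O(\alpha)$. By (11) and (13),
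$$V_b\ge\sum_sU_s+(\alpha^3/8-C\alpha^4)M .$$

Evaders that observe the pursuers do better. They descend vertically until $t_1=\sqrt\alpha$, before any capture is possible. In each square they then take the committed optimal headings for the assignment whose current value is larger.

Apply (17) of the Appendix on $[0,t_1]$. Both current values are at most $U_s+C\alpha^{7/2}$. The two vectors $w$ of a pursuer are nearly orthogonal, so its two terms $1-w\cdot\dot P$ sum to at least $1/2$. The smaller value is thus at most $U_s-c\alpha^{3/2}$.

By Lemma 4, the first assignment then pays at most $U_s+C\alpha^{7/2}$. The second pays at most $U_s-c\alpha^{3/2}+C\alpha^3\le U_s$. An evader that is not captured by a pursuer from its own square descends at least $5\alpha$, so its square pays less than $U_s$. Therefore $V\le\sum_sU_s+C\alpha^{7/2}M$. It follows that $V_b-V\ge c_\alpha D\sqrt M$ with $c_\alpha>0$.

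*Example 4: The signal is needed.* Use speeds 1 and $\alpha=1/2$. Put $k+3$ evaders at $(0,200)$ and $k$ pursuers at $P_1=(0,199)$. Put one pursuer at each of $P_2=(-10,200)$, $P_3=(10,200)$, and $P_4=(0,100)$.

For a descending evader path $\gamma$, let $S_i$ solve $|\gamma(S_i)-P_i|=S_i$. Then $h_i=y(\gamma(S_i))>0$ is the best capture height from $P_i$, and $S_1<S_2,S_3<S_4$. The $h_i$ are continuous in $\gamma$. By Lemmas 1 and 2, any path can be intercepted at least as high as its shadow. Thus the minima below are attained by steep paths.

The height $h_1$ takes its least value $h^\circ$ exactly when $\gamma$ descends vertically at full speed until $t=2/3$. Among such paths, let $\gamma^*$ minimize $h_2+h_3+h_4$, with minimum $H$. Against a deterministic plan, a uniformly random assignment earns at least $\min_\gamma(kh_1+h_2+h_3+h_4)$. By compactness, this is at least $kh^\circ+H-o(1)$ as $k\to\infty$.

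We claim that $\gamma^*(S_4)$ is off the $y$-axis. Suppose otherwise, and put $S=\max(S_2,S_3)$. If $\gamma^*$ is not vertical on $[S,S_4]$, multiply its horizontal velocity there by $1-\varepsilon$, keeping full speed. This reduces $S_4$ by order $\varepsilon$, and therefore reduces $h_4=100+S_4+O(\varepsilon^2)$. So $\gamma^*(S)$ must be on the axis, which forces $S_2=S_3$. All three meeting points are then on the axis. The vertical path makes each of them lowest, so it too is a minimizer.

But the vertical path is not a minimizer. Tilt it to the right by an angle $\varepsilon$ after $t=2/3$. By symmetry, $h_2+h_3+h_4$ changes by $O(\varepsilon^2)$, while $S_2-S_3\ge c\varepsilon$. For a time $c\varepsilon$ after $S_3$, increase the tilt to $\eta$. This leaves $h_3$ unchanged, lowers $h_2$ by order $\varepsilon\eta$, and changes $h_4$ by $O(\varepsilon\eta^2+\varepsilon^2)$. For $\varepsilon\ll\eta\ll1$ the sum decreases, which proves the claim.

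Now let all evaders follow $\gamma^*$ or its mirror image, according to one fair coin. The two paths agree until $t=2/3$. To earn $h_4$ against them, a pursuer from $P_4$ would have to be at two different points at that time. By compactness, it loses some $\kappa>0$ in expectation, where $\kappa$ does not depend on $k$. This plan concedes at most $kh^\circ+H-\kappa$.

Both bounds are multiplied by $m$ in $\mathbf x^{(m)}$. So, for a fixed large $k$, deterministic plans lose an amount linear in the number of evaders. By Step 1, deterministic prices do not suffice in (3).

## VI. Extensions

Players of unequal importance were proposed for study in [2]. The decomposition covers evaders with publicly known weights.

**Corollary 2.** *Suppose that the capture of $E_j$ pays $w_jy^+$, with $w_j\in[0,1]$, and make the same change in $\Gamma_j$. Suppose that the players start in $[0,D]^2$ and have at most $q$ distinct combinations of speed and weight. Then $W-CDq^{1/4}M^{3/4}\le V\le V_b\le W$.*

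*Proof.* Include the weight in the class. Use $r(a,b)=w_by(b)-\lambda|a-b|$ and the terminal pair $(0,w\,y^+)$. Steps 1–5 then apply with $q'\le q$, which settles the case $q\le M$. For $q>M$, the price $p=0$ gives $W\le DM$, and the bound is immediate. $\square$

**Remark 3.** For a bounded number of speeds, Theorem 1 and Example 3 place the best error exponent between $1/2$ and $3/4$. Its exact value remains open. So does the efficient evaluation of (3) outside the cases of Section IV.

## VII. Conclusions

The border defense game without commitment was solved, for teams starting in a bounded region, up to an error sublinear in the number of evaders. The assignment problem is replaced by single-player problems coupled through a random price, and the evaders need no feedback to play nearly optimally. The gain from reassignment was approximated by a convex program for fast pursuers, and by isotonic regression for homogeneous teams meeting head-on at long range.

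## VIII. Appendix

### A. Proof of Lemma 3

The construction is that of two-way rounding [15]. List the sites of each class as $a_1,\dots,a_s$, where $s=|Z|$, along a serpentine path whose steps have length $h$.

Build a network with one row node and one column node for each site. The arc from row $a$ to column $b$ carries $c(a,b)$. For each class, add a chain
$$\text{source}\to o_s\to\dots\to o_1,$$
with an arc from $o_l$ to row $a_l$ carrying $c_P(a_l)$. The arc entering $o_l$ then carries $\sum_{l'\le l}c_P(a_{l'})$. Join the columns to the sink by reversed chains of the same kind.

Bound the flow on every arc by the floor and ceiling of its present value. The resulting polytope is integral, so it contains an integer flow $\tilde c$ with $\sum\tilde c\,r\ge\sum c\,r$.

Along each list, every partial sum of $\tilde c_P-c_P$ has absolute value at most 1. For regular $f$, summation by parts bounds the contribution of one class to $|f\cdot(\tilde c_P-c_P)|$ by
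$$|f(a_s)|+\sum_{l<s}|f(a_l)-f(a_{l+1})|\le R+\Lambda h|Z|\le Cn^2 .$$
The same holds for the columns. Summing over the $q'$ classes completes the proof. $\square$

### B. Proof of Lemma 4

Drop the indices, scale time so that $v_P=1$, and put $a=\alpha_{ij}$. Define
$$w=\frac{u-ae}{|u-ae|},\qquad v^*=-\frac{ag}{|g|}.$$
Since $|u-ae|=|e-au|$, we have
$$g+a|g|w=e,\qquad w-v^*=u/|g|,\qquad 2/3\le|g|\le2 .$$
The velocity $v^*$ is steep, because $|e-au|=|u-ae|\ge|u_x|$. Hence every steep $v$ satisfies $|v-v^*|\le2a\alpha$, and
$$0\le g\cdot v+a|g|=\frac{|g|\,|v-v^*|^2}{2a}\le4\alpha^3. \tag{16}$$

The linear function $g\cdot E+a|g|\,w\cdot P$ is obtained from (1) by replacing $|E-P|$ with $u\cdot(E-P)$. It is therefore at least $\underline y(P,E)$, with equality initially and whenever $P=E$. Differentiating it gives
$$\underline y(t)\le\underline y(0)+\int_0^t(g\cdot v+a|g|)\,ds-a|g|\int_0^t(1-w\cdot\dot P)\,ds, \tag{17}$$
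with equality at capture.

Under parallel navigation the closing rate is
$$\rho(v)=\sqrt{1-|v|^2+(u\cdot v)^2}-u\cdot v .$$
For $|v|\le1/2$, this function is 2-Lipschitz and at least $1/2$. Also $\rho(v^*)=1/|g|$. The capture time $S$ satisfies $\int_0^S\rho(v)\,dt=d=T\rho(v^*)$, so $S\le2d$ and $|S-T|\le C\alpha^2d$. Moreover,
$$1-w\cdot\dot P=\tfrac12|\dot P-w|^2\le C\alpha^4 .$$
By (16) and (17), the capture height is $c_{ij}(v)+O(\alpha^5d)$.

For the upper bound, let $S_0\le S$ be the first time at which the pursuer can reach the evader. Every capture occurs no earlier, and hence no higher. Apply (17) at time $S_0$ to the straight path that reaches $E(S_0)$. The last integral is nonnegative and $S_0\le T+C\alpha^2d$. By (16), the height is at most $c_{ij}(v)+C\alpha^5d$. $\square$
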